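# Santa Claus Meets König and Kadison–Singer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted version of max-min fair allocation, known as the Santa Claus problem, every item has a fixed value and every player wants some of the items. Asadpour, Feige and Saberi proved a Hall-type theorem for it: a solution of the configuration LP with target $t$ can be rounded to one allocation of value $t/5$. We ask for the analogue of König's edge-colouring theorem. Can the *entire* LP solution be split into good allocations?

We show that it can. Suppose that each player holds $l$ bundles of value at least $t$, and that each item lies in at most $l$ bundles. Then the bundles can be spread over $l$ days, each used exactly once, so that on every day the players receive disjoint parts of their bundles worth at least $t/78$ each. The value $t/9000$ is attainable in deterministic time polynomial in $l$ and the size of the instance. The proof represents bundles by vectors, applies the solution of the Kadison–Singer problem along alternating paths, and converts a bound on a matrix norm into an allocation. For the systems of $k$-element sets introduced by Bansal and Sviridenko, a local search gives every player $\lfloor k/9\rfloor$ elements on every day.

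## 1 Introduction

There are two things one may want from a fractional allocation of indivisible goods. One is a single good integral allocation. The other, natural when the same goods become available every day, is a sequence of good allocations that carries out the fractional solution in full. For bipartite matchings both are possible. Hall's theorem finds a perfect matching in an $l$-regular bipartite multigraph, and König's theorem [20] partitions the edges into $l$ of them. We prove a statement of the second kind for max-min fair allocation.

In that problem there are $n$ players and $m$ items, and player $i$ assigns a value $f_i(S)$ to each set $S$ of items. We seek disjoint sets $S_1,\dots,S_n$ maximizing $\min_i f_i(S_i)$. In the *restricted assignment* case the functions $f_i$ are additive, and there are numbers $v_j$ with $f_i(\{j\})\in\{0,v_j\}$ for all $i,j$.

Bansal and Sviridenko [6] introduced the configuration LP for the problem. Feige [14] proved that its integrality gap is constant in the restricted case. Asadpour, Feige and Saberi [4] obtained the ratio $1/5$, and later $1/4$, by adapting Haxell's hypergraph version of Hall's theorem [17]. Topological methods have since given $15/53$ [19] and $1/3.4$ [8], and the ratio $1/(4+\epsilon)$ is attainable in polynomial time [11,12]. Each of these results extracts one allocation and discards the rest of the LP solution.

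To keep all of it, we make two definitions. An *$l$-system with target $t>0$* is a list of $l$ bundles for each player, repetitions allowed. Each bundle is a set of items worth at least $t$ to its owner, and each item lies in at most $l$ of the $nl$ bundles. A *schedule* assigns each player's bundles bijectively to the days $1,\dots,l$. On each day it gives the players pairwise disjoint subsets of their bundles for that day. Its *value* is the least value received by any player on any day.

König's theorem follows from Hall's by removing one matching at a time. That induction fails here, because an item can still lie in $l$ bundles after a day has been removed. For example, give each of $l$ players one copy of a common bundle of small items and $l-1$ copies of a private bundle, all of value $t$. Using the private bundles first gives $l-1$ perfect days and leaves a last day of value at most $t/l$. Our main result is that a good schedule nevertheless always exists.

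**Theorem 1.** *In the restricted assignment problem, every $l$-system with target $t$ has a schedule of value at least $t/78$. For rational data, a schedule of value at least $t/9000$ can be found in deterministic time polynomial in $l$ and the size of the instance.*

When all bundles are single items, this is König's theorem. We know of no earlier work on the general question. The restriction on the values is needed: for arbitrary additive valuations the best guarantee is $\Theta(t/n)$ (Proposition 1), although a single allocation of value $\Omega(t/\sqrt n)$ exists [10]. We do not improve the known constants for a single allocation in the additive case.

The proof does not need additivity. Call an instance *restricted XOS* if each $f_i$ is a maximum of finitely many nonnegative additive functions, called clauses, and $f_i(\{j\})\in\{0,v_j\}$ for all $i,j$. Theorem 1 holds for these instances, provided that the algorithm is given a maximizing clause for each bundle. They include the restricted submodular instances, for which Bamas, Garg and Rohwedder [5] obtained one allocation at a loss of $O(\log\log m)$.

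### 1.1 The Configuration LP

For a target $t>0$, the configuration LP has a variable $x_{iS}\ge0$ for every player $i$ and set $S$ with $f_i(S)\ge t$. Its constraints are

$$\sum_S x_{iS}=1\quad\text{for every player } i,\qquad \sum_{i}\sum_{S\ni j}x_{iS}\le1\quad\text{for every item } j.$$

An $l$-system is the same thing as a solution whose entries are multiples of $1/l$. For arbitrary solutions we obtain the following.

**Theorem 2.** *Let $x$ be a solution of the configuration LP with target $t$ for a restricted XOS instance.*

*(a) There is an infinite sequence of days, on each of which every player is assigned a bundle and the players receive disjoint subsets of their bundles worth at least $t/78$ each. In any $T$ consecutive days, the number of days on which player $i$ is assigned $S$ differs from $Tx_{iS}$ by at most $2\log_2T+2$.*

*(b) There is a random allocation that always gives every player value at least $t/78$, and gives item $j$ to player $i$ with probability exactly $\sum_{S\ni j}x_{iS}$.*

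With additive valuations, part (b) gives every player the full target $t$ in expectation. The closest earlier statement we know is the rounding of Rohwedder, Rouhani and Wennmann [22]. It starts from a weaker LP, does not increase a given linear cost, and loses a logarithmic factor in value.

Section 2 treats the set systems of [6] by an elementary local search. It combines the alternating trees of [4,17] with the exchange argument for strong colourings of graphs [1,18]. Section 3 proves Theorems 1 and 2 and does not depend on Section 2.

Several ingredients of Section 3 are known. Repeated halving is used in Feige's proof [14] and in Alon's work on strong colourings [3], in both cases through the local lemma. The splitting of bipartite graphs along trails and the reduction to powers of two come from edge-colouring algorithms [15,16]. The closest technical work is that of Bownik [9], who iterates the theorem of Marcus, Spielman and Srivastava [21] while separating prescribed pairs. What we add is a spectral certificate for allocations (Lemmas 2 and 3), and the observation that the exact constraints imposed by valuable items amount to separating pairs (Lemma 4).

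## 2 Colouring Set Systems

Bansal and Sviridenko [6] reduced the integrality gap to a conjecture on the following systems. Each player has $l$ sets of size $k$, and each element lies in at most $l$ sets. It is shown in [4] that one can choose a set for each player, together with pairwise disjoint subsets of size $\lfloor k/3\rfloor$. We show that all the sets can be used.

**Theorem 3.** *In every such system, each player's sets can be assigned bijectively to $l$ days so that the sets of each day have pairwise disjoint subsets of size $\max\{1,\lfloor k/9\rfloor\}$.*

### 2.1 Ordered Transversals

We need a version of Haxell's argument in which each choice has to respect only the choices preceding it. It is close in spirit to the triangulation argument of [2].

Consider a finite set of *options*, each owned by one player. Suppose we are given a relation "option $o$ *fits after* the set of options $D$", which remains true when $D$ is replaced by a subset.

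**Lemma 1.** *Suppose the following holds for every nonempty set $I$ of players. Whenever $A$ and $B$ are sets of at most $|I|-1$ options each, and the options in $B$ have distinct owners, some option owned by a player in $I$ fits after $A\cup B$. Then there is a sequence containing exactly one option of each player, in which every option fits after the set of its predecessors.*

*Proof.* We issue *tickets* one at a time. A ticket consists of an option and a set of earlier tickets, called its *history*, such that the option fits after the options in the history. The same option may appear on many tickets. Two tickets are *compatible* if the earlier belongs to the history of the later. A *matching* is a set of pairwise compatible tickets with distinct owners.

A matching that covers all players, listed in order of issue, gives the required sequence. It therefore suffices to enlarge a matching $M$ that misses a player $i_0$.

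We maintain a list $a_1,\dots,a_s$ of pairwise compatible tickets outside $M$, initially empty. Let $B_r$ be the set of tickets of $M$ that are incompatible with $a_r$. We keep two invariants:

- The sets $B_r$ are pairwise disjoint, and $B_1,\dots,B_{s-1}$ are nonempty.
- The owner of $a_r$ is $i_0$ or owns a ticket in $B_1\cup\dots\cup B_{r-1}$.

*Extension.* Suppose $s=0$ or $B_s\ne\emptyset$. Let $B=\bigcup_rB_r$, and let $I$ consist of $i_0$ and the owners of the tickets in $B$. Then $s\le|B|=|I|-1$. By hypothesis, we can issue a ticket $a_{s+1}$ to a player in $I$ with history $\{a_1,\dots,a_s\}\cup B$. The set $B_{s+1}$ is disjoint from $B$, so the invariants persist.

*Contraction.* Suppose $B_s=\emptyset$. If $i_0$ owns $a_s$, add it to $M$ and stop. Otherwise its owner has a ticket $b\in B_r$ with $r<s$. Replace $b$ by $a_s$ in $M$, and shorten the list to $a_1,\dots,a_r$. Since $a_s$ is compatible with these tickets, $B_1,\dots,B_{r-1}$ are unchanged and $B_r$ becomes $B_r\setminus\{b\}$. The invariants again persist.

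Both steps decrease $(|B_1|,\dots,|B_s|,\infty)$ lexicographically. There are finitely many such vectors, since $\sum_r|B_r|\le|M|$ and $s\le|M|+1$. Hence the process stops with a larger matching. □

### 2.2 Repairing One Day at a Time

*Proof of Theorem 3.* To obtain subsets of size 1, keep one element of each set and apply König's theorem. We now obtain size $\lfloor k/9\rfloor$.

Call a day *light* if its sets can be ordered so that, for each set $S$, the sum of $|S\cap S'|$ over its predecessors $S'$ is at most $4k$. Let $F$ be a nonempty subfamily of a light day, and let $n_e$ be the number of its sets containing the element $e$. Then

$$\sum_en_e=k|F|,\qquad \sum_en_e^2\le k|F|+2\cdot4k|F|=9k|F|.$$

By Cauchy–Schwarz, $F$ covers at least $k|F|/9$ elements. Hall's theorem now gives the required subsets for that day.

Start with any assignment of sets to days, and write $S_{id}$ for the set of player $i$ on day $d$. It suffices to make a given day $c$ light while keeping all light days light. We will use that every set $S$ of the system satisfies

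$$\sum_{i,d}|S\cap S_{id}|\le kl.\tag{1}$$

Player $i$ has $l$ options. Option $(i,d)$ exchanges her sets on days $c$ and $d$, and does nothing if $d=c$. For a set $D$ of options, define

$$\begin{aligned}
C_1(i,d)&=\sum_{(i',d')\in D}|S_{id}\cap S_{i'd'}|,\\
C_2(i,d)&=\sum_{i'}|S_{ic}\cap S_{i'd}|,\\
C_3(i,d)&=\sum_{i':\,(i',d)\in D}|S_{ic}\cap S_{i'c}|,
\end{aligned}$$

except that $C_2(i,c)=C_3(i,c)=0$. Say that $(i,d)$ fits after $D$ if $C_1+C_2+C_3\le4k$.

Take $I,A,B$ as in Lemma 1, put $D=A\cup B$, and sum these quantities over the $l|I|$ options of the players in $I$. Inequality (1) gives three bounds.

- Each member of $D$ contributes at most $kl$ to the sum of $C_1$. This sum is therefore at most $2(|I|-1)kl$.
- For a fixed $i$, consider all terms of $C_2$ and the terms of $C_3$ that come from $B$. They intersect $S_{ic}$ with distinct members of the system, because the options in $B$ have distinct owners. Their total over $i\in I$ is at most $|I|kl$.
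- Each member of $A$ contributes at most $kl$ to the sum of $C_3$, for a total of at most $(|I|-1)kl$.

The whole sum is less than $4kl|I|$, so some option fits. Lemma 1 now supplies a sequence of options, and we perform all its exchanges.

Order the new sets of day $c$ as in the sequence. The bound on $C_1$ shows that this day is light. On a previously light day $d\ne c$, list the sets that stayed in their old order, followed by the arriving sets in the order of the sequence. The bound on $C_2+C_3$ shows that this day is still light. □

## 3 A Schedule of Value $t/78$ through Spectral Halving

In a general instance, a player may depend on a single valuable item. Moving that item to another day can force a long chain of further exchanges, and chains for different days interfere. We avoid the interference by dividing the days into only two groups at a time.

We work with restricted XOS instances and put $\beta=1/78$. An item $j$ is *fat* if $v_j\ge\beta t$. A bundle $S$ of player $i$ is *fat* if it contains an item $j$ with $f_i(\{j\})\ge\beta t$. In that case we *designate* one such item, which is necessarily fat.

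Any other bundle is *thin*. For a thin bundle $S$, choose a clause attaining $f_i(S)$, restrict it to $S$, and divide it by $f_i(S)$. This gives *weights* $a_{Sj}$ with

$$\sum_ja_{Sj}=1,\qquad 0\le a_{Sj}<\beta.$$

If $a_{Sj}>0$, then $0<f_i(\{j\})=v_j<\beta t$, so $j$ is not fat. A subset of $S$ of weight at least $\beta$ is worth at least $\beta t$ to its owner. We represent $S$ by the unit vector

$$u_S=\big(\sqrt{a_{Sj}}\big)_j\in\mathbb R^m.$$

An *$L$-block* is a multiset of bundles in which every player owns exactly $L$ bundles and every fat item is designated at most $L$ times. Its *matrix* is $Q=\sum_Su_Su_S^{\top}$, where the sum runs over its thin bundles with multiplicity. Its *norm* is the operator norm of $Q$.

### 3.1 Norms and Allocations

The LP constraints bound the norm, and a small norm in turn yields an allocation.

**Lemma 2.** *If each item lies in at most $l$ thin bundles of a block, then the norm of the block is at most $l$.*

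*Proof.* For every $z\in\mathbb R^m$, Cauchy–Schwarz gives $\langle u_S,z\rangle^2\le\sum_{j\in S}z_j^2$. Summing over $S$ gives $z^\top Qz\le l\|z\|^2$. □

**Lemma 3.** *In a 1-block of norm less than $N$, the thin bundles have pairwise disjoint subsets, free of fat items, of weight at least $1/N-\beta$ each.*

*Proof.* The entries of $Q$ are nonnegative. Hence the vector

$$z=(I-Q/N)^{-1}\mathbf 1=\sum_{r\ge0}(Q/N)^r\mathbf 1$$

is positive, and $Qz=N(z-\mathbf 1)\le Nz$ coordinatewise. Give bundle $S$ the fraction

$$y_{Sj}=\frac{u_{Sj}\langle u_S,z\rangle}{Nz_j}$$

of item $j$. No item is overused, since $\sum_Sy_{Sj}=(Qz)_j/(Nz_j)\le1$. By Cauchy–Schwarz,

$$\sum_ju_{Sj}^2\,y_{Sj}=\frac1N\Big(\sum_ju_{Sj}z_j\Big)\Big(\sum_j\frac{u_{Sj}^3}{z_j}\Big)\ge\frac{\|u_S\|^4}{N}.\tag{2}$$

Thus every thin bundle fractionally receives weight at least $1/N$.

We finish with the standard rounding of [7,23]. Arrange the fractions received by $S$ in order of nonincreasing item weight. Cut them into consecutive slots of total fraction 1, where the last slot may be incomplete. The complete slots of all bundles are fractionally matched into the items. They can therefore be matched to distinct items, each slot to an item occurring in it.

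The item matched to a slot weighs at least as much as the entire content of the next slot. So $S$ loses at most the content of its first slot, whose weight is less than $\beta$. Only items with $a_{Sj}>0$ are given to $S$, and these are not fat. □

In particular, a 1-block of norm less than 39 yields an allocation of value at least $t/78$. Fat bundles receive their designated items, and thin bundles receive weight at least $1/39-1/78=\beta$.

### 3.2 Halving a Block

We use two results on the Kadison–Singer problem. The first was proved in [21] for matrices of rank one. The extension to arbitrary rank is due to Cohen, Brändén and Bownik; see [9, Theorem 1.1].

**Theorem 4 ([9,21]).** *Let $\mu,\epsilon>0$, and let $X_1,\dots,X_q$ be independent positive semidefinite random matrices, each taking finitely many values. If $\sum_p\mathbb EX_p\preceq\mu I$ and $\mathbb E\operatorname{tr}X_p\le\epsilon$ for all $p$, then $\|\sum_pX_p\|\le(\sqrt\mu+\sqrt\epsilon)^2$ with positive probability.*

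The second is needed only for the running time.

**Theorem 5 (Ezeunala and Jiang [13, Theorem 1.1]).** *Given rational Hermitian matrices $H_p$ of rank at most one, one can find in deterministic polynomial time signs $s_p\in\{\pm1\}$ with $\|\sum_ps_pH_p\|\le13\|\sum_pH_p^2\|^{1/2}$.*

**Lemma 4.** *Let $L$ be even and $N>0$. An $L$-block of norm at most $N$ can be partitioned into two $(L/2)$-blocks, each of norm at most $(\sqrt N+2)^2/2$, so that the copies of each bundle are divided as evenly as possible.*

*Proof.* We form two pairings of the members of the block. The first pairs up the $L$ bundles of each player, putting identical copies together as far as possible. The second pairs up the bundles that designate the same fat item, leaving at most one unpaired for each item.

The union of the two pairings consists of paths and even cycles, where cycles of length two are allowed. Every path has an even number of members, since the first pairing is perfect. Colour each component alternately red and blue, in either of the two possible ways.

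Whatever the choices, every player has $L/2$ bundles of each colour, and identical copies are divided as evenly as possible. A fat item designated $q\le L$ times is designated at most $\lceil q/2\rceil\le L/2$ times in each colour. So both colour classes are $(L/2)$-blocks.

A thin bundle has no partner in the second pairing, so it is an end of a path. Thus a component, however long, contains at most two thin bundles, and these have opposite colours. For each path $p$, let $u_p$ and $u'_p$ be the vectors of its two ends, using the zero vector for a fat end.

Colour the components independently and uniformly at random. Define

$$X_p=\begin{cases}u_pu_p^\top\oplus u'_p{u'_p}^{\!\top}&\text{if the first end of $p$ is red,}\\ u'_p{u'_p}^{\!\top}\oplus u_pu_p^\top&\text{otherwise.}\end{cases}$$

Then $\sum_pX_p=Q_{\rm red}\oplus Q_{\rm blue}$. Moreover, $\operatorname{tr}X_p\le2$ and $\sum_p\mathbb EX_p=\frac12(Q\oplus Q)\preceq\frac N2I$. By Theorem 4, for some colouring both norms are at most $(\sqrt{N/2}+\sqrt2)^2=(\sqrt N+2)^2/2$. □

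**Lemma 5.** *If $L$ is a power of two, every $L$-block of norm at most $2L$ can be partitioned into 1-blocks of norm less than 39.*

*Proof.* Let $L=2^h$ and apply Lemma 4 recursively. Put $\gamma=2$. Each level turns a bound $s$ on the square root of the norm into $(s+\gamma)/\sqrt2$. After $h$ levels, the bound is

$$\frac{\sqrt{2L}}{2^{h/2}}+\gamma\sum_{r=1}^h2^{-r/2}<\sqrt2+\gamma(1+\sqrt2).\tag{3}$$

The square of the right side is $22+12\sqrt2<39$. □

*Proof of Theorem 1.* The system is an $l$-block, and by Lemma 2 every block contained in it has norm at most $l$. Choose a power of two $L$ with $L\le l<2L$.

View each bundle as an edge from its owner to its designated item, or to a new private vertex if the bundle is thin. König's theorem partitions this bipartite multigraph into $l$ matchings, each of which is a 1-block.

Apply Lemma 5 to the union of $L$ of these matchings, and set aside $l-L$ of the resulting 1-blocks. The other $2L-l$, together with the $l-L$ untouched matchings, form an $L$-block. Apply Lemma 5 to this block as well. We have now partitioned the system into $l$ 1-blocks of norm less than 39. Lemma 3 turns them into a schedule of value at least $t/78$.

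For the algorithm, use $\beta=1/9000$ throughout. Replace the coordinates of $u_S$ by nonnegative rationals of polynomial length with $0.99\,a_{Sj}\le u_{Sj}^2\le a_{Sj}$. Lemma 2 remains valid.

In Lemma 4, choose the colours by applying Theorem 5 to $H_p=w_pw_p^\top$, where $w_p=u_p\oplus u'_p$. The first end of $p$ is red when $s_p=1$, and cycles are coloured either way. We have $H_p^2\preceq2H_p$ and $H_p\preceq2(u_pu_p^\top\oplus u'_p{u'_p}^{\!\top})$. Hence $\|\sum_pH_p^2\|\le4N$, and so $\|\sum_ps_pH_p\|\le26\sqrt N$.

The difference of the two diagonal blocks of $\sum_ps_pH_p$ is $Q_{\rm red}-Q_{\rm blue}$, which therefore has norm at most $52\sqrt N$. Since $Q_{\rm red}+Q_{\rm blue}=Q$, both colour classes have norm at most

$$N/2+26\sqrt N\le(\sqrt N+26)^2/2.$$

Inequality (3) with $\gamma=26$ shows that the final norms are less than 4200. By (2), each thin bundle fractionally receives weight at least $0.98/4200>2\beta$, so it keeps weight at least $\beta$ after rounding. The algorithm uses one edge colouring and fewer than $2l$ halvings, followed by one linear system and one bipartite matching for each day. □

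### 3.3 Arbitrary Solutions and Arbitrary Values

*Proof of Theorem 2.* (a) Let $K$ be the size of the support of $x$, and let $L\ge K$ be a power of two. The constraints defining an $L$-block are degree constraints in a bipartite graph, and $Lx$ satisfies them. By total unimodularity, we can round each entry of $Lx$ up or down and obtain an $L$-block. Each item lies in at most $L+K\le2L$ of its bundles, so Lemmas 2 and 5 apply.

Order the resulting days as the leaves of the recursion tree. Call an interval of days $\{r2^s+1,\dots,(r+1)2^s\}$ *aligned*. If an integer $q$ lies between $\lfloor y\rfloor$ and $\lceil y\rceil$, then both $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ lie between $\lfloor y/2\rfloor$ and $\lceil y/2\rceil$. Since Lemma 4 divides copies evenly, every aligned interval of length $2^s$ assigns $S$ to player $i$ either $\lfloor2^sx_{iS}\rfloor$ or $\lceil2^sx_{iS}\rceil$ times.

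There are finitely many possibilities for a single day. Letting $L\to\infty$ and taking a diagonal subsequence, we get an infinite sequence with the same property. Any $T$ consecutive days split into aligned intervals, with at most two of each length $2^s\le T$. This gives the stated error.

(b) The feasible region is a polytope with rational vertices. By mixing random allocations, we may assume that $x$ is an $l$-system. Take a schedule from Theorem 1.

Player $i$ receives item $j$ on at most $n_{ij}=l\sum_{S\ni j}x_{iS}$ days, and $\sum_in_{ij}\le l$. We can therefore hand out $j$ on days when it is unused until each player $i$ receives it exactly $n_{ij}$ times. This lowers no value. Now choose a day uniformly at random. □

Finally, we determine the order of the best guarantee when the restriction on values is dropped. The upper bound uses a gadget of the kind found in the gap instance of [6].

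**Proposition 1.** *For arbitrary nonnegative additive valuations, every $l$-system with target $t$ has a schedule of value at least $t/(2n-1)$. For every $n$, some system has no schedule of value greater than $t/n$.*

*Proof.* Designate a most valuable item of each bundle. By König's theorem, we can choose the days so that the designated items of each day are distinct. On each day, hand out these items. Then let the players take turns, each taking a best remaining item of her bundle if there is one.

Let $w_1\ge w_2\ge\cdots$ be the values in a bundle, padded with zeros. Fewer than $(r+1)n$ items are gone before the $r$-th turn of its owner. She therefore receives at least

$$w_1+\sum_{r\ge2}w_{rn}\ge\frac1{2n-1}\sum_rw_r.$$

For the upper bound take $l=n$, with $n$ common items and one private item for the first player. She values each common item at $t/n$ and the private item at $t$. Her bundles are the set of all common items and $n-1$ copies of the private item. Every other player values each common item at $t$ and has the $n$ common singletons as her bundles.

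In a schedule of positive value, the other players take $n-1$ common items every day. On the day of her large bundle, the first player receives at most $t/n$. □

## 4 Open Directions

1. *The best constant.* For the restricted assignment problem, the best guarantee for schedules lies between $1/78$ and the upper bound of $1/2$ known for single allocations [4]. Does it equal the integrality gap, or is using every bundle strictly harder?
2. *Local search with fat items.* Can the argument of Section 2 be extended to general $l$-systems? This would give an elementary proof of Theorem 1, perhaps with a much better constant.
3. *Lists.* Suppose that each bundle comes with its own list of $l$ admissible days, and that a player's bundles must go to distinct days. Can every bundle still receive a constant fraction of $t$? For single items this is Galvin's theorem on list edge colouring.
4. *Regularity in time.* Can the logarithmic error in Theorem 2(a) be replaced by an absolute constant?
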